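# THE PRICE OF NONCONVEXITY: EXACT SWITCHING ASYMPTOTICS FOR NONDEGENERATE NONLINEAR STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem with smooth nonlinear data, a finite control set, state constraints and a convex endpoint set is compared with its convexification. Let $V_N$ be the least cost with at most $N$ switchings and $V$ the convexified value. We prove that $V_N=V+\kappa/N+o(1/N)$. The constant comes from a cell problem involving the absolutely continuous part of the state constraint multiplier and the Lie brackets of the vector fields. We assume that the convexified problem has unique, normal multipliers, and that a nondegeneracy condition holds where several constraints are active together. For a single constraint nothing is assumed about its order, the contact set or the regularity of the optimal control. Neither convex duality nor quadratic growth of the cost is used. When $\kappa>0$ we also find the limiting distribution of the switching times.

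**Mathematics Subject Classification.** 49K15, 49J45, 49K40.

**Keywords and phrases.** Optimal control, state constraints, relaxation, switching, Lie brackets.

## INTRODUCTION

This paper determines how much a state constrained problem loses because its velocity set is not convex. We study

$$(P_N)\quad\left\{\begin{array}{l}\text{Minimize } g(x(0),x(1))\\ \text{subject to}\\ \quad \dot x(t)=f_{u(t)}(x(t))\quad\text{a.e. }t\in[0,1]\\ \quad h_j(x(t))\le 0\quad\text{for all }t\in[0,1],\ j=1,\dots,k\\ \quad u:[0,1]\to\{1,\dots,m\}\text{ has at most }N\text{ switchings}\\ \quad (x(0),x(1))\in C.\end{array}\right.$$

Here $f_i:\mathbb R^n\to\mathbb R^n$, $h_j:\mathbb R^n\to\mathbb R$, $g:\mathbb R^{2n}\to\mathbb R$ and $C\subset\mathbb R^{2n}$. Running costs and smooth time dependence are covered by adding states. The relaxed problem $(R)$ has the dynamics $\dot x=\sum_i\alpha_i(t)f_i(x)$, with measurable convex weights $\alpha_i$. The two optimal values are $V_N$ and $V$.

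De Pinho, Ferreira and Fontes [5] showed that necessary conditions of unmaximized inclusion type survive the removal of convexity. They move the state constraint into the cost before relaxing, which avoids the difficulty that a chattering approximation of a boundary arc is in general infeasible. Normality of the relaxed problem is known to give $V_N\to V$; see [16] and, for related results, [11]. These results do not say what it costs to keep the chattering feasible.

The available quantitative results are upper estimates. Rounding a relaxed control on a grid of mesh $1/N$ changes the state, the cost and the constraints by $O(1/N)$ [8, 13]; see also [7, 14]. Convergence rates under total variation penalties are given in [4]. None of these identifies the leading term of $V_N-V$.

For linear-convex problems the normal conditions of [5] are sufficient. The sufficiency argument gives

$$g(x(0),x(1))-V\ \ge\ \sum_j\int|h_j(x(t))|\,\mu_j(dt)\tag{0.1}$$

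for admissible $x$, where the $\mu_j$ are the state constraint multipliers. This is a natural source of lower bounds. For nonlinear problems, however, (0.1) can fail at the very order $1/N$ (Example 3.3). Rapid switching produces a drift along Lie brackets, which competes with the cost of leaving the boundary.

We find the exact leading term for nonlinear problems, under hypotheses H1–H4 below. To obtain the lower bound, we rearrange an arbitrary nearly optimal switching control into a better relaxed control, and then use the optimality of $V$. Where one constraint is active, each movement away from the boundary is paired with the return through the same level. Where several are active, control values are held in a queue until they can be released in combinations tangent to all active constraints.

Several ingredients have precedents. The square root law for the switching density has the form of Newell's dispatching rule [10], and cell problems for slowly varying microstructure appear in [1]. The bracket drift goes back to [9]. The nonnegativity of our cell energy is a condition of Goh type [2, 6]. The pairing of level crossings is that of rainflow counting [12].

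## 1. PRELIMINARIES

For vectors, $|\cdot|$ is the sum of the absolute values of the components. For subsets of $\mathbb R$ it is Lebesgue measure. Let $\Delta\subset\mathbb R^m$ be the simplex with vertices $e_1,\dots,e_m$. We write

$$f_a=\sum_i a_if_i\quad(a\in\mathbb R^m),\qquad [X,Y]=DY\,X-DX\,Y,\qquad \hat x=(x(0),x(1)).$$

A *relaxed control* is a measurable function $\alpha:[0,1]\to\Delta$. It is a *switching control* if it is piecewise constant with values among the $e_i$, which we call *modes*. Processes *converge* if the states converge uniformly and the controls weakly* in $L^\infty$.

**H1** The functions $f_i,h_j,g$ are of class $C^2$, and the $f_i$ have at most linear growth.

**H2** The set $C$ is closed and convex, its projection on the first factor is bounded, and $(R)$ has an admissible process.

The admissible processes of $(R)$ then form a compact set, so minimizers exist. For a minimizer $(\bar x,\bar\alpha)$ put $A(t)=Df_{\bar\alpha(t)}(\bar x(t))$ and $Z_j=\{t:h_j(\bar x(t))=0\}$. A *multiplier* is a nonzero triple $(\lambda,p,\mu)$, with $\lambda\ge0$, $p$ absolutely continuous and $\mu_j$ a nonnegative measure on $Z_j$, such that

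$$-\dot p=A^Tq,\qquad q(t)=p(t)+\sum_j\int_{[0,t)}\nabla h_j(\bar x)\,d\mu_j,\tag{1.1}$$

$$\bar\alpha_i(t)>0\ \Rightarrow\ \sigma_i(t)=\max_l\sigma_l(t)\quad\text{a.e.},\qquad \sigma_i:=q\cdot f_i(\bar x),\tag{1.2}$$

$$(p(0),-q(1))=\lambda\nabla g(\hat{\bar x})+\nu,\qquad \nu\in N_C(\hat{\bar x}).\tag{1.3}$$

At $t=1$ the integral in (1.1) is taken over $[0,1]$. These are the usual necessary conditions for $(R)$ [5, 15].

**H3** At each minimizer of $(R)$ the multiplier is unique up to a positive factor, and $\lambda>0$.

We take $\lambda=1$. Uniqueness of multipliers is the standard hypothesis for first order expansions of optimal values [3].

Fix a minimizer. Let $\rho_j$ be the density of the absolutely continuous part of $\mu_j$, and define

$$B(x)=\big(\nabla h_j(x)\cdot f_i(x)\big)_{j,i},\qquad B_t=B(\bar x(t)),\qquad \omega_t(a,a')=q(t)\cdot[f_a,f_{a'}](\bar x(t)),$$

$$J(t)=\{j:t\in Z_j\},\qquad M(t)=\{i:\bar\alpha_i(t)>0\}.$$

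For almost every $t$ we have $(B_t\bar\alpha)_j=0$ for $j\in J(t)$, and $\rho_j=0$ for $j\notin J(t)$. Also $\dot\sigma_i=\omega_t(\bar\alpha,e_i)+\rho\cdot B_te_i$. Two functions of bounded variation have equal derivatives almost everywhere on the set where they agree. By (1.2), $\dot\sigma_i=\sum_l\bar\alpha_l\dot\sigma_l=0$ for $i\in M(t)$. Hence

$$\omega_t(a,\bar\alpha(t))=\rho(t)\cdot B_ta\quad\text{for all }a\text{ supported in }M(t),\ \text{a.e. }t.\tag{1.4}$$

Let $\varepsilon_N>0$ tend to $0$. We call $(\xi_N,\beta_N)$ *approximate processes* if they converge to $(\bar x,\bar\alpha)$, the $\beta_N$ are relaxed controls, $\hat\xi_N\in C$, and

$$d\xi_N=f_{\beta_N}(\xi_N)\,dt+\varepsilon_N\,dr_N,\qquad h_j(\xi_N)\le\varepsilon_N(s_j+o(1))\ \text{ uniformly}.\tag{1.5}$$

Here the $s_j$ are bounded and upper semicontinuous. The measure $r_N$ is the sum of a density bounded uniformly in $N$ and a fixed number of bounded atoms $w_{N,l}$ at times $t_{N,l}\to t_l\in(0,1)$. We require that $\mu\{t_l\}=0$ and that $\nabla h_j(\bar x(t_l))\cdot w_{N,l}\to0$ for $j\in J(t_l)$. The *charge* is

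$$\mathcal C_N=\int q\cdot dr_N+\sum_j\int s_j\,d\mu_j .$$

**Proposition 1.1.** *Assume H1–H3, and let $(\xi_N,\beta_N)$ be approximate processes. For every $\delta>0$ and all large $N$, problem $(R)$ has an admissible process of cost at most $g(\hat\xi_N)+\varepsilon_N(\mathcal C_N+\delta)$. If the $\beta_N$ are switching controls, the new controls can be taken to be switching controls with $o(1/\varepsilon_N)$ additional switchings.*

*Proof.* By approximation from above we may take the $s_j$ continuous. It suffices to argue along subsequences, so suppose that the densities converge weakly* and the atoms converge. Let $r$ and $\mathcal C$ be the limits of $r_N$ and $\mathcal C_N$.

Let $y^0$ solve $dy^0=Ay^0dt-dr$ with $y^0(0)=0$. Then $\nabla h_j\cdot y^0$ is continuous near $Z_j$. Integration by parts gives

$$(\nabla g+\nu)\cdot\hat y^0+\sum_j\int\nabla h_j\cdot y^0\,d\mu_j=\int q\cdot dr.\tag{1.6}$$

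Let $Y$ be the convex cone of solutions of $\dot y=Ay+Lf_{\beta-\bar\alpha}(\bar x)$, where $L\ge0$, $\beta$ is a relaxed control and $y(0)$ is arbitrary. Consider the convex set $\mathcal W\subset\mathbb R\times\prod_jC(Z_j)\times\mathbb R^{2n}$ of points

$$\big(\nabla g\cdot\hat y-\mathcal C-\delta+a_0,\ (s_j+\nabla h_j\cdot y+a_j)_j,\ \hat y-v\big),$$

where $y\in y^0+Y$, $v\in\mathbb R_+(C-\hat{\bar x})$, $a_0>0$, and the functions $a_j$ are positive.

We claim that $0\in\operatorname{int}\mathcal W$. Otherwise some nonzero functional $(\lambda',\mu',\nu')$ is nonnegative on $\mathcal W$. Indeed, if the last components do not fill a neighbourhood of $0$, we separate in $\mathbb R^{2n}$. If they do, $\mathcal W$ has interior points and we separate in the whole space.

It follows that $\lambda',\mu'\ge0$, that $\nu'\in N_C(\hat{\bar x})$, and that

$$(\lambda'\nabla g+\nu')\cdot\hat y+\sum_j\int\nabla h_j\cdot y\,d\mu'_j\ge0\quad\text{for all }y\in Y.$$

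After integration by parts, this says that $(\lambda',\mu',\nu')$ comes from a multiplier. By H3 we may take it equal to $(1,\mu,\nu)$. Choosing $y=y^0$, $v=0$ and using (1.6) gives $-\delta\ge0$, which is false.

Hence there is an affine family $(y^\theta,v^\theta)$, indexed by a $2n$-simplex, such that

$$\nabla g\cdot\hat y^\theta<\mathcal C+\delta,\qquad s_j+\nabla h_j\cdot y^\theta<0\ \text{ on }Z_j,\tag{1.7}$$

and $\hat y^\theta-v^\theta$ covers a neighbourhood of $0$. With a single large $L$, the arc $y^\theta$ corresponds to the variation $L(\beta^\theta-\bar\alpha)$, and $v^\theta=L(c^\theta-\hat{\bar x})$ with $c^\theta\in C$. Both $\beta^\theta$ and $c^\theta$ are affine in $\theta$.

Put $\beta_N^\theta=\beta_N+\varepsilon_NL(\beta^\theta-\beta_N)$. For switching controls use the following construction instead. Divide $[0,1]$ into $\lceil\varepsilon_N^{-1/2}\rceil$ equal blocks. In each block, take the first fraction $\varepsilon_NL$ of the time spent in each mode. Reassign it to the modes $1,\dots,m$ in turn, in the proportions given by the block average of $\beta^\theta$. This adds at most $m^2+1$ switchings per block.

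In both cases $(\beta^\theta_N-\beta_N)/\varepsilon_N$ is bounded in $L^1$ and continuous in $\theta$. Its primitive converges uniformly to that of $L(\beta^\theta-\bar\alpha)$.

Let $x_N^\theta$ be the trajectory of $\beta_N^\theta$ starting from $\xi_N(0)+\varepsilon_Ny^\theta(0)$. By Gronwall's lemma, $(x_N^\theta-\xi_N)/\varepsilon_N$ is bounded. By the Arzelà–Ascoli theorem it converges to $y^\theta$, uniformly in $(t,\theta)$ once the jumps are subtracted from both. The jumps are asymptotically tangent to the active constraints. So (1.7) gives the state constraints and the cost bound for large $N$.

Finally, the continuous maps

$$\theta\mapsto\varepsilon_N^{-1}(\hat x_N^\theta-\hat\xi_N)-L(c^\theta-\hat\xi_N)$$

converge uniformly to $\hat y^\theta-v^\theta$. By Brouwer's theorem they vanish at some $\theta$ when $N$ is large. For this $\theta$, convexity gives $\hat x_N^\theta\in C$. $\square$

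**Lemma 1.2.** *Let $(x_N,\alpha_N)$ be admissible for $(R)$ and converge to $(\bar x,\bar\alpha)$. Let $z_N$ be uniformly bounded Lipschitz arcs, vanishing at $0$ and $1$, such that the $\beta_N=\alpha_N+\varepsilon_N\dot z_N$ are relaxed controls. Then $\xi_N=x_N+\varepsilon_Nf_{z_N}(x_N)$ satisfies the equation in (1.5) with a uniformly bounded density and no atoms. Moreover*

$$h(\xi_N)=h(x_N)+\varepsilon_NB_tz_N+o(\varepsilon_N),\qquad \int q\cdot dr_N=-\int_0^1\omega_t\Big(z_N,\frac{\alpha_N+\beta_N}2\Big)dt+o(1).$$

*Proof.* The first formula is Taylor's. Omitting the index $N$, the density of $r_N$ is $Df_zf_\alpha-Df_\beta f_z+o(1)$, evaluated at $\bar x$. We have

$$Df_\beta f_z-Df_zf_\alpha=[f_z,f_{(\alpha+\beta)/2}]+\frac\varepsilon2\sum_{i,l}\frac{d}{dt}(z_iz_l)\,Df_if_l.\tag{1.8}$$

The functions $\varepsilon\frac d{dt}(z_iz_l)$ are bounded and their primitives tend to zero uniformly. They therefore tend to zero weakly*. $\square$

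## 2. MAIN RESULT

A *cycle* at time $t$ is a switching control $a:[0,1]\to\Delta$ with mean $\bar\alpha(t)$. Let $\#a$ be its number of intervals of constancy, and put

$$z(\tau)=\int_0^\tau(a-\bar\alpha(t)),\qquad \ell_j(a)=\max_\tau\,(B_tz)_j-\int_0^1(B_tz)_j\,d\tau .$$

Thus $\ell_j(a)$ is the mean slack that the cycle forces in the $j$th constraint. Define

$$E_t(a)=\sum_j\rho_j(t)\ell_j(a)-\frac12\int_0^1\omega_t(z,\dot z)\,d\tau,\qquad c(t)=\inf_a\ \#a\cdot E_t(a),\tag{2.1}$$

$$\kappa(\bar x,\bar\alpha)=\Big(\int_0^1\sqrt{c(t)}\,dt\Big)^2.\tag{2.2}$$

A *nondegenerate corner arc* is an open interval with the following properties.

1. The active set $J$ and the set $M$ of indices maximizing $\sigma_i(t)$ are constant on the interval, and $M(t)=M$ almost everywhere.
2. We have $|M|>|J|$, and any $|J|$ columns of the $J\times M$ submatrix of $B_t$ are linearly independent. Here $|J|$ and $|M|$ are cardinalities.
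3. For almost every $t$ there is $\gamma>0$ such that $\rho_j(t)\ge\gamma$ for $j\in J$ and $E_t(a)\ge\gamma\sum_{j\in J}\ell_j(a)$ for all cycles.

**H4** At each minimizer of $(R)$, almost every time at which two or more constraints are active lies in a nondegenerate corner arc.

For $k=1$ this hypothesis is void. Property 3 is the strict form of the inequality $E_t\ge0$, which is proved below. When $|M|=|J|+1$, the arc $z$ is determined by the active components of $B_tz$. Property 3 then holds whenever the $\rho_j$ are large compared with the numbers $q\cdot[f_i-f_l,f_{i'}-f_l]$, for $i,i',l\in M$.

**Theorem 2.1.** *Assume H1–H3. At every minimizer of $(R)$ the function $c$ is nonnegative and integrable. Problem $(P_N)$ is feasible for large $N$, and*

$$\limsup_{N\to\infty}N(V_N-V)\le\kappa^*:=\inf\{\kappa(\bar x,\bar\alpha):(\bar x,\bar\alpha)\text{ minimizes }(R)\}.\tag{2.3}$$

*If H4 also holds, then:*

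*(i) The infimum is attained, and $V_N=V+\kappa^*/N+o(1/N)$.*

*(ii) Let $(x_N,\alpha_N)$ be admissible for $(P_N)$ with cost $V_N+o(1/N)$. Every limit $(\bar x,\bar\alpha)$ of a subsequence minimizes $(R)$ and satisfies $\kappa(\bar x,\bar\alpha)=\kappa^*$.*

*(iii) If $\kappa^*>0$, then along this subsequence the measures giving mass $1/N$ to each switching time converge weakly\* to $\sqrt{c(t)/\kappa^*}\,dt$.*

We make no claim about the limit when H3 or H4 fails.

## 3. APPLICATIONS

For two modes and one constraint the cell problem can be solved explicitly.

**Corollary 3.1.** *Let $m=2$ and $k=1$, and assume H1–H3. Then*

$$\lim_{N\to\infty}N(V_N-V)=\min\Big(\int_0^1\sqrt{\rho\,\bar\alpha_1\bar\alpha_2\,|\nabla h\cdot(f_1-f_2)(\bar x)|}\;dt\Big)^2,$$

*where the minimum is over the minimizers of $(R)$.*

*Proof.* The arc $z$ lies on a line, so the bracket term vanishes. Put $\beta=|\nabla h\cdot(f_1-f_2)|$. The slopes of $B_tz$ in the two modes have absolute values $\beta\bar\alpha_2$ and $\beta\bar\alpha_1$.

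Regarded as periodic, a nonconstant cycle has $r\le\#a/2$ pieces of each mode. A piece of length $l$ and slope $s$ contributes at least $|s|l^2/2$ to $\ell_1(a)$. The Cauchy–Schwarz inequality gives $\ell_1(a)\ge\beta\bar\alpha_1\bar\alpha_2/(2r)$, with equality for two pieces. Hence $c=\rho\beta\bar\alpha_1\bar\alpha_2$. $\square$

**Corollary 3.2.** *Assume H1–H3. Suppose that at some minimizer, for each $j$, either $\mu_j$ is singular or $\nabla h_j\cdot f_i$ does not depend on $i$. Then $V_N=V+o(1/N)$.*

*Proof.* The first term of $E_t$ vanishes, and the second changes sign when the cycle is run backwards. So $c\le0$, and Theorem 2.1 gives $c=0$. Now use (2.3) and $V_N\ge V$. $\square$

With three modes the brackets affect the answer.

**Example 3.3.** Let $|\vartheta|<1$. Minimize $x_3(1)$ subject to $x_1\le0$, with $|x_1(0)|,|x_2(0)|\le1$, $x_3(0)=0$ and

$$f_{1,2}=\big(\pm1,\ 1,\ x_2^2-(1+\vartheta)x_1\big),\qquad f_3=\big(0,\ -1,\ x_2^2-(1-\vartheta)x_1\big).$$

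The only relaxed minimizer is $\bar x=0$, $\bar\alpha=(\frac14,\frac14,\frac12)$. Conditions (1.1)–(1.3) force $q=(0,0,-\lambda)$ and $\mu=\lambda\,dt$, so H1–H4 hold.

Put $b=(1,-1,0)$ and $\Gamma=(1+\vartheta,1+\vartheta,1-\vartheta)$. Then $\omega(a,a')=ba\,\Gamma a'-\Gamma a\,ba'$, and

$$E_t(a)=\int_0^1(\max bz-bz)\,\Gamma a\,d\tau.$$

The pieces in modes 1 and 2 have total length $\frac12$, so $E_t(a)\ge(1+\vartheta)/(8\,\#a)$. This bound is approached by many equal alternations of modes 2 and 1, followed by one piece of mode 3. Therefore

$$V_N=\frac{1+\vartheta}{8N}+o(1/N).$$

The relaxed minimizer, its multiplier and the velocities along it do not depend on $\vartheta$, but the constant does. For $\vartheta<0$, rapid repetition of these cycles violates (0.1) at order $1/N$.

## 4. PROOF OF THEOREM 2.1

Fix a minimizer $(\bar x,\bar\alpha)$. Step 1 gives the upper bound. Steps 2–5 give a local lower bound, and Step 6 concludes.

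### Step 1. The upper bound

A *template* $\pi$ is a list of $\#\pi$ pairs $(i_l,r_l)$ with $r_l\ge0$ and $\sum_{l:i_l=i}r_l=1$ for every mode $i$. Applied to $\alpha\in\Delta$, it gives the control that uses the modes $i_l$ in turn for times $r_l\alpha_{i_l}$. This control has mean $\alpha$ and depends continuously in $L^1$ on $(r,\alpha)$. For $\alpha=\bar\alpha(t)$ we denote its arc by $z^\pi_t$ and its energy by $E_t(\pi)$.

Repeating a template $L$ times multiplies $\#\pi$ by $L$ and divides $E_t(\pi)$ by $L$. Let $\pi_0$ be the template that uses each mode once.

**Proposition 4.1.** *Let $\pi(\cdot)$ be measurable with finitely many values, and let $\delta>0$. For all large integers $P$ there is an admissible switching process with*

$$\text{number of switchings}\le P\Big(\int_0^1\#\pi(t)\,dt+\delta\Big),\qquad \text{cost}\le V+\frac1P\Big(\int_0^1E_t(\pi(t))\,dt+\delta\Big).$$

*Proof.* Fix a large integer $L$. By Lusin's theorem there is a compact set $F$ with $|F|\ge1-L^{-2}$, null for the singular part of $\mu$, on which $\bar\alpha$ is continuous and $\pi$ is locally constant.

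Divide $[0,1]$ into $P$ equal cells. Call a cell $Q$ good if $|Q\setminus F|\le\eta_P|Q|$. If $\eta_P\to0$ slowly enough, the union of the good cells tends to $F$ in measure.

On a good cell choose $t_Q\in Q\cap F$ and apply $\pi(t_Q)$ to the average of $\bar\alpha$ over $Q$. Divide every other cell into $L$ equal parts, and on each apply $\pi_0$ to the average of $\bar\alpha$. The resulting control $\beta$ has at most $P(\int\#\pi+m/L+o(1))$ switchings.

The arc $z=P\int_0^t(\beta-\bar\alpha)$ vanishes at the ends of the cells. On good cells it equals $z_{t_Q}^{\pi(t_Q)}+o(1)$ uniformly, in the rescaled time. Elsewhere it is $O(1/L)$.

The function equal to $\max_\tau(B_tz_t^{\pi(t)})_j$ on $F$ and to $0$ elsewhere is upper semicontinuous. We can therefore choose continuous $s_j$ with $(B_tz)_j\le s_j+o(1)$ and

$$\int s_j\,d\mu_j\le\int_F\rho_j\max_\tau\,(B_tz_t^{\pi(t)})_j\,dt+O(1/L).$$

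Apply Lemma 1.2 to $(\bar x,\bar\alpha)$ with $\varepsilon=1/P$. Since $\omega_t$ has bounded variation,

$$\int q\cdot dr=-\int_F\int_0^1\omega_t\big(z_t^{\pi(t)},\ \bar\alpha(t)+\tfrac12\dot z_t^{\pi(t)}\big)\,d\tau\,dt+O(1/L)+o(1).$$

By (1.4), the charge is at most $\int_FE_t(\pi(t))\,dt+O(1/L)+o(1)$. Take $L$ large and apply Proposition 1.1. $\square$

Suppose that $E_t(\pi)<0$ on a set of positive measure, for some template with rational $r_l$. Use $\pi$ on that set and many repetitions of $\pi_0$ elsewhere. Proposition 4.1 then gives a cost below $V$, which is impossible. By continuity,

$$E_t(a)\ge0\quad\text{for all cycles }a,\ \text{a.e. }t.\tag{4.1}$$

A cycle repeated $L$ times, with the unused modes appended once, comes from a template of length at most $L\,\#a+m$. So $c(t)=\inf\#\pi\cdot E_t(\pi)$ over rational templates. Thus $c$ is measurable, nonnegative and $O(1+|\rho|)$.

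Optimizing the number of repetitions shows that

$$\inf_\pi\big(TE_t(\pi)+\#\pi/T\big)\to2\sqrt{c(t)}\quad\text{as }T\to\infty,$$

and the left side is $O(1+|\rho|)$ for $T\ge1$. By dominated convergence there are $T$ and a finitely valued $\pi(\cdot)$ with

$$T\int E_t(\pi)+T^{-1}\int\#\pi\le2\sqrt\kappa+2\delta.$$

The product of the two integrals is then at most $(\sqrt\kappa+\delta)^2$. Take $P=\lfloor N/(\int\#\pi+\delta')\rfloor$ in Proposition 4.1, with tolerance $\delta'$. Letting $\delta'\to0$ and then $\delta\to0$ proves feasibility and (2.3).

### Step 2. The problem with frozen coefficients

Fix a time $t$ outside the null sets met so far. Write $J,M,\bar\alpha,\rho,\omega,c$ for their values at $t$, with $\rho$ restricted to $J$. Let $b$ be the $J\times M$ submatrix of $B_t$. If $J$ is empty or $b=0$, then $c=0$ by (4.1) and time reversal.

Suppose now that $J\ne\emptyset$ and that $b$ has rank $|J|$. Since $b\bar\alpha=0$ and $\bar\alpha>0$ on $M$, every $v\in\mathbb R^J$ equals $b\theta$ for some $\theta\in\mathbb R^M_+$ with $|\theta|=O(|v|)$.

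A *path* is a pair $(D,w)$ on a compact interval, with $w$ bounded and

$$D(\tau)\in\mathbb R^J_+,\qquad w(\tau)\in\mathbb R_+^M,\qquad \dot D=-bw.$$

Its *load* is $\int w$. It is a *loop* if $D$ has equal end values. It is *pure* if $w$ is piecewise constant with values among the $e_i$, and then $\#w$ is the number of pieces. The loads of loops lie in the cone $\mathcal Q=\mathbb R_+^M\cap\ker b$.

We use the following *joining property*. Suppose that $\theta\ge0$ and that all components of $D_0$ and $D_0-b\theta$ are at least $\delta>0$. Then a pure path of load $\theta$ joins these two points, with $\#w$ and $\sup|D|$ bounded in terms of $\delta$, $|D_0|$ and $|\theta|$. To construct it, split $\theta$ into small equal portions and use each mode once in each portion.

**Lemma 4.2.** *There is a $J\times M$ matrix $\Gamma$ with the following properties.*

*(a) $\Gamma\bar\alpha=\rho$, and $\omega(a,a')=ba\cdot\Gamma a'-\Gamma a\cdot ba'$ on $\mathbb R^M$.*

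*(b) Every loop satisfies $\int D\cdot\Gamma w\ge\gamma\int|D||w|$. Here $\gamma=0$ in general, and $\gamma>0$ under property 3 of a corner arc.*

*(c) For every $\Lambda>0$ there is $\Theta\in\mathbb R^M$ with $\Theta\cdot\bar\alpha\ge2\sqrt{\Lambda c}$ such that every pure loop satisfies*

$$\Theta\cdot\int w\le\int D\cdot\Gamma w+\Lambda\,\#w.$$

*(d) If $|J|=1$, then for every $R>0$ every pure loop satisfies*

$$\Theta\cdot\int w\le\int\min(D,R)\,\Gamma w+\Lambda\,\#w+O(1/R)\int|w|.$$

*Proof.* (a) By chattering, (4.1) and property 3 extend to all measurable $a:[0,1]\to\Delta$ with mean $\bar\alpha$. Take for $z$ a small circle, with either orientation, in the subspace of $\ker b$ where the components sum to zero. This shows that $\omega$ vanishes on that subspace. By (1.4) it vanishes on all of $\ker b$.

Let $b^+$ be a right inverse of $b$, and define $\Gamma$ by

$$v\cdot\Gamma a=\omega\big(b^+v,\ a-\tfrac12b^+ba\big).$$

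Expanding $\omega(a-b^+ba,\ a'-b^+ba')=0$ gives the formula for $\omega$, and (1.4) gives $\Gamma\bar\alpha=\rho$.

(b) Consider first a loop of load $T\bar\alpha$, parametrized so that $|w|=1$. After scaling by $T$ it becomes $(D_0-bz,\ a)$, where $a$ has mean $\bar\alpha$ and $D_0\ge\max bz$ componentwise. Since $\int\omega(z,\dot z)=2\int bz\cdot\Gamma\dot z$,

$$\int D\cdot\Gamma w=T^2\big(E_t(a)+\rho\cdot(D_0-\max bz)\big).\tag{4.2}$$

This proves (b) for such loops.

Given any loop, go straight from $0$ to its starting point, repeat it $L$ times, and return to $0$. Then stay at $0$ with a constant $w\in\mathcal Q$ that completes the load to a multiple of $\bar\alpha$. Apply the case already proved, divide by $L$, and let $L\to\infty$.

(c) Call $\int D\cdot\Gamma w+\Lambda\,\#w$ the price of a pure loop. For $\theta\in\mathcal Q$, let $\psi(\theta)$ be the infimum of $\sum r_l\,\mathrm{price}_l$ over finite families of pure loops and weights $r_l\ge0$ with $\sum r_l\,\mathrm{load}_l=\theta$. The function $\psi$ is finite, nonnegative and sublinear. It has a subgradient $\Theta$ at the relative interior point $\bar\alpha$. It remains to show that $\psi(\bar\alpha)\ge2\sqrt{\Lambda c}$.

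Take a family representing $\bar\alpha$ and add $\delta$ to all components of each $D$. This changes the weighted price by $O(\delta)$. Repeat the $l$th loop $\lfloor Lr_l\rfloor$ times and join the loops cyclically. The total load is $L\bar\alpha+O(1)$. One more loop of bounded price makes it exactly $T\bar\alpha$, with $T=L+O(1)$. By (4.2) the total price is at least

$$T^2E_t(a)+\Lambda\,\#a\ge2T\sqrt{\Lambda c}.$$

Divide by $L$, let $L\to\infty$, and then let $\delta\to0$.

(d) Loops with constant $D$ show that $\Gamma\ge0$ on $\mathcal Q$. By Farkas' lemma, $\Gamma+sb\ge0$ for some real $s$. Replacing $\Gamma$ by $\Gamma+sb$ preserves (a)–(c), so we may assume $\Gamma\ge0$.

Delete the times at which $D>R$. What remains is a pure loop with at most $\#w$ pieces, and we apply (c) to it. The deleted load $\theta$ lies in $\mathcal Q$. If $\theta\ne0$, then $s\theta$ is the load of a pure loop with at most $m$ pieces and $D\le R$, where $1/s=O(|\theta|/R)$. By (c),

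$$\Theta\cdot\theta\le R\,\Gamma\theta+\Lambda m/s.$$

Adding the two estimates proves (d). $\square$

If $z,a,a'$ take values in $\mathbb R^M$ and $\dot z=a-a'$, part (a) gives

$$\omega\Big(z,\frac{a+a'}2\Big)=bz\cdot\Gamma a-\Gamma z\cdot ba'-\frac12\frac d{dt}(bz\cdot\Gamma z).\tag{4.3}$$

### Step 3. The local estimate

Assume H4 from now on. Let $(x_N,\alpha_N)$ be admissible for $(P_N)$ and converge to $(\bar x,\bar\alpha)$, with $g(\hat x_N)-V=O(1/N)$. The index may run through a subsequence. Let $n_N(I)$ be the number of switchings in an interval $I$.

**Proposition 4.3.** *For almost every $t_0$ with $c(t_0)>0$ the following holds. Let $\Lambda,\delta>0$, and let $I$ be a sufficiently short closed interval centred at $t_0$. Then $(x_N,\alpha_N)$ can be modified on $I$ to give approximate processes, with $\varepsilon_N=1/N$, such that*

$$\mathcal C_N\le\frac{\Lambda\,n_N(I)}N-\big(2\sqrt{\Lambda c(t_0)}-\delta\big)|I|+o(1).\tag{4.4}$$

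*Modifications on disjoint intervals can be made together, and their charges add.*

The proof occupies Steps 4 and 5. We take $t_0\in(0,1)$ to be a Lebesgue point of $\bar\alpha$ and $\rho$ at which $\mu(I)=O(|I|)$. By H4 we may assume that Lemma 4.2 applies at $t_0$, and we use its notation $J,M,b,\Gamma,\Theta$.

We drop the index from $x_N$ and $\alpha_N$. Let $\chi$ be the indicator of the times whose mode is outside $M$, and put $\alpha^M=(1-\chi)\alpha$.

Given $\eta>0$, take $I$ so short that $|I|\le\eta$, the constraints outside $J$ are inactive on $I$, and for large $N$

$$|B(x(t))-B_{t_0}|+|\omega_t-\omega_{t_0}|\le\eta\quad\text{on }I,$$

$$\int_I\big(|\bar\alpha-\bar\alpha(t_0)|+|\rho-\rho(t_0)|\big)+\Big|\int_I(\alpha-\bar\alpha(t_0))\Big|\le\eta|I|.\tag{4.5}$$

In particular $\int_I\chi\le\eta|I|$. Constants in $O(\cdot)$ may depend on $t_0$ and $\Lambda$, but not on $\eta$, $I$ or $N$. We write $O_I$ when they may depend on $I$. The symbol $o(\cdot)$ refers to $N\to\infty$ with everything else fixed.

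### Step 4. One active constraint

Let $h$ be the constraint active at $t_0$. Use the fast time $\tau=Nt$, in which $I$ has length $T=N|I|$, and put $D=-Nh(x)\ge0$. Since $h(\bar x(\cdot))$ and its derivative vanish at $t_0$, we have $\max D=O(\eta T)$ for large $N$.

Let $M^-,M^0,M^+$ be the sets of modes $i\in M$ with $b_i<0$, $b_i=0$ and $b_i>0$. For small $\eta$ we have $\dot D=-b_i(1+O(\eta))$ in a mode $i\in M^\pm$.

**Pairing.** Call $(s,s')$ a *pair* if:

- $D(s)=D(s')$, and $D>D(s)$ on $(s,s')$;
- $s$ is interior to a piece with mode in $M^-$, and $s'$ is interior to a piece with mode in $M^+$.

Pairs are nested or disjoint. Their left ends form an open set, on which $s\mapsto s'$ is an injective local diffeomorphism. We give the set of pairs the measure $|\dot D(s)|\,ds=|\dot D(s')|\,|ds'|$. Let $S$ be the set of all ends of pairs.

Almost every level of $D$ is crossed finitely often, transversally and away from the switching times. All but at most two of these crossings are matched as the ends of a component of the superlevel set. A matched crossing with mode in $M^\pm$ lies in $S$ unless its partner has a mode outside $M^\pm$. The variation of $D$ in modes outside $M^\pm$ is $O(\eta T)$. Integrating over the levels gives

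$$|\{\tau\notin S:\text{ the mode is in }M^\pm\}|=O(\max D+\eta T)=O(\eta T).\tag{4.6}$$

Let $\Phi(\tau)$ be the measure of the set of pairs with $s<\tau<s'$. These pairs have distinct levels in $[0,D(\tau))$. Hence

$$0\le\Phi\le D,\qquad \dot\Phi=\dot D\,1_S,$$

and $\Phi$ vanishes at both ends of the interval. By nesting, $\Phi(s)=\Phi(s')$ for every pair.

**The new control.** Put $R=\eta^{-1/2}$ and retain the pairs with $\Phi(s)<R$. The retained pairs covering $\tau$ have measure $\varphi(\tau)=\min(\Phi(\tau),R)$, as one sees by differentiating. Define $z(\tau)$ as the integral over these pairs of

$$\zeta=\frac{e_i-e_l}{|\dot D(s)|+|\dot D(s')|},$$

where $i$ and $l$ are the modes at $s$ and $s'$. Then $z$ vanishes at both ends of the interval, and

$$z=O(R),\qquad bz=-\varphi+O(\eta R).$$

The function $\beta=\alpha-\dot z$ is a relaxed control. At both ends of a retained pair it equals

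$$\frac{|\dot D(s')|\,e_i+|\dot D(s)|\,e_l}{|\dot D(s)|+|\dot D(s')|},$$

and elsewhere it equals $\alpha$. With $\beta^M=(1-\chi)\beta$ it follows that

$$b\beta^M=-(\dot D-\dot\varphi)+O(\eta+\chi).\tag{4.7}$$

**The charge.** Apply Lemma 1.2 with $-z$ in place of $z$. Since $\varphi\le D$, the constraint in (1.5) holds with a slack function $O(\eta R)1_I$. This contributes $O(\eta R|I|)$ to the charge.

The function $D-\varphi$ takes equal values at the two ends of each pair. By Fubini's theorem, $\int\Gamma z\,(\dot D-\dot\varphi)\,d\tau=0$. Freezing $\omega$ and using (4.3) and (4.7), we obtain

$$\mathcal C_N\le-\frac1N\int\varphi\,\Gamma\alpha^M\,d\tau+O(\eta R|I|)+o(1).\tag{4.8}$$

Now keep only the times in $S$ and the times with mode in $M^0$. On $S$, rescale time by the factor $|\dot D|/|b_i|=1+O(\eta)$. The kept part of each piece of $\alpha$ closes up into one interval, on which $\Phi$ has slope $-b_i$. So $\Phi$ becomes a pure loop with at most $n_N(I)+1$ pieces. By (4.5) and (4.6), its load is $T\bar\alpha(t_0)+O(\eta T)$. Lemma 4.2(d) gives

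$$\int\varphi\,\Gamma\alpha^M\,d\tau+\Lambda(n_N(I)+1)\ge T\big(2\sqrt{\Lambda c(t_0)}-O(\eta R+1/R)\big).$$

Since $\eta R=1/R=\sqrt\eta$, this and (4.8) prove (4.4) for small $\eta$.

### Step 5. Several active constraints

Let $I$ lie in a nondegenerate corner arc. We return to the original time $t$.

**Preparations.** On the arc, the $\sigma_i$ with $i\in M$ coincide. Thus $\sum_j(B_t)_{ji}\,d\mu_j^{\rm sing}$ is the same for all $i\in M$. At every time of the arc, by continuity, a convex combination of the columns of the $J\times M$ submatrix vanishes. This submatrix has full row rank, so $\mu^{\rm sing}=0$ on the arc.

By (1.4), $\rho$ is locally bounded, so $q$ is locally Lipschitz. The $\sigma_i$ with $i\in M$ are therefore equal to a constant $H$. After decreasing $\gamma$, we have $\sigma_i\le H-2\gamma$ near $t_0$ for $i\notin M$.

Write $h=(h_j)_{j\in J}$ and $\Sigma=\{h=0\}$, and let $b(x)$ be the $J\times M$ submatrix of $B(x)$. By property 2, each vertex of $\mathcal Q\cap\Delta$ has a support $S$ with exactly $|J|+1$ elements. Near $\bar x(t_0)$ this vertex continues to a $C^1$ function $\beta_S(x)\in\Delta$ with support $S$ and $b(x)\beta_S(x)=0$. The supports cover $M$, so the average $\beta^*(x)$ of the $\beta_S(x)$ is positive on $M$.

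The support of any nonzero element of $\mathcal Q$ contains some $S$. By compactness and homogeneity,

$$|z|=O\Big(|b(x)z|+\sum_S\min_{i\in S}z_i\Big)\quad\text{for }z\in\mathbb R^M_+\text{ and }x\text{ near }\bar x(t_0).\tag{4.9}$$

Put $d=-h(x)\ge0$. Then $d\to0$ uniformly on $I$, and $\int_I\chi\to0$. There are intervals $I_N=[t^-,t^+]\subset I$, tending to $I$, such that

$$|d(t^\pm)|^2=o(\varepsilon),\qquad\text{where}\quad Y_N=\int_{I_N}(|d|+\chi),\quad \varepsilon=Y_N+1/N.\tag{4.10}$$

To find them, let $r_0=|I|/2$, $\Psi(r)=1/N+\int_{|t-t_0|\le r}|d|$ and $\theta=\Psi(r_0)^{1/4}$. Then $\theta\to0$. By the mean value theorem, $(\sqrt\Psi)'(r)\le\theta$ for some $r\in[r_0-\theta,r_0]$. Take $t^\pm=t_0\pm r$.

We also need a coercivity estimate. We can write $\dot d=-bw$ with $w\ge\alpha^M$ and $w-\alpha^M=O(\eta+\chi)$. Close this path by a straight segment and apply Lemma 4.2(b). For small $\eta$ and every $[t_1,t_2]\subset I$ this gives

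$$\int_{t_1}^{t_2}d\cdot\Gamma\alpha^M\ge\frac\gamma2\int_{t_1}^{t_2}|d|-O\Big(|d(t_1)|^2+|d(t_2)|^2+\int_{t_1}^{t_2}|d|\chi\Big).\tag{4.11}$$

**The queue.** Let $t_*$ minimize $|d|$ on $I_N$. Choose $\xi(t_*)\in\Sigma$ within $O(|d(t_*)|)=O(Y_N/|I|)$ of $x(t_*)$, and put $z(t_*)=0$. Solve, in both directions of time,

$$\dot\xi=f_\beta(\xi),\qquad \dot z=\alpha^M-\beta,\qquad \beta=N^2\sum_S\big(\min_{i\in S}|z_i|\big)\beta_S(\xi).$$

The arc $\xi$ stays on $\Sigma$. We have $z\ge0$ after $t_*$ and $z\le0$ before it. If $\min_S|z_i|$ exceeds a fixed multiple of $N^{-2}$, then all $|z_i|$ with $i\in S$ decrease as time moves away from $t_*$. Hence $\min_S|z_i|=O(N^{-2})$ and $\beta=O(1)$.

Put $y=x-\xi-f_z(\xi)$. Then

$$\dot y=\chi f_\alpha(x)+f_{\alpha^M}(x)-f_{\alpha^M}(\xi)-Df_zf_\beta(\xi),\tag{4.12}$$

$$-d=b(\xi)z+Dh(\xi)y+O(|z|^2+|y|^2).\tag{4.13}$$

While $y$ and $z$ are small, (4.9) and (4.13) give $|z|=O(|d|+|y|+N^{-2})$, and (4.12) gives $|\dot y|=O(|y|+|z|+\chi)$. By Gronwall's lemma, the solution exists on $I_N$ for large $N$, both $y$ and $z$ tend to zero uniformly, and

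$$|I|\sup|y|+\int_{I_N}(|z|+|\dot y|)=O(Y_N+N^{-2}),\qquad |z(t^\pm)|^2=o(\varepsilon).\tag{4.14}$$

We estimate the increment of $q\cdot y$. From (1.1) and (4.12), with coefficients evaluated at $\bar x$,

$$\frac d{dt}(q\cdot y)\le(H-\gamma)\chi+q\cdot(Df_{\alpha^M}-A)y+\rho\cdot Dh\,y+q\cdot(Df_{\alpha^M}f_z-Df_zf_\beta)+o(|y|+|z|).$$

The functions $y/\varepsilon$ are bounded in $BV$, hence precompact in $L^1$. In integrals against $y$ we may therefore replace $\alpha^M$ by its weak* limit $\bar\alpha$, with error $o(\varepsilon)$. This removes the second term.

For the fourth term use the algebraic identity (1.8), then (4.3). The exact derivatives contribute $o(\varepsilon)$ by (4.14) and integration by parts. Since $b\beta=O(\eta)$, relation (4.13) shows that the integral of this term is

$$-\int_{I_N}(d+Dh\,y)\cdot\Gamma\alpha^M+O(\eta Y_N)+o(\varepsilon).$$

Finally, (4.5), (4.14) and $\Gamma\bar\alpha(t_0)=\rho(t_0)$ give $\int(\rho-\Gamma\bar\alpha)\cdot Dh\,y=O(\eta Y_N)+o(\varepsilon)$. Altogether,

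$$[q\cdot y]_{t^-}^{t^+}-H\int_{I_N}\chi\le-G_N+O(\eta Y_N)+o(\varepsilon),\qquad G_N:=\int_{I_N}(d\cdot\Gamma\alpha^M+\gamma\chi).\tag{4.15}$$

**Connecting arcs.** Put $z^\pm=z(t^\pm)$, and let $b(x)^+$ be a $C^1$ right inverse of $b(x)$. Solve $\zeta'=f_w(\zeta)$ backwards on $[0,1]$ from $\zeta(1)=x(t^+)$, with

$$w=z^++L\varepsilon\beta^*(\zeta)-b(\zeta)^+\big(d(t^+)+b(\zeta)z^+\big).$$

By (4.13) and (4.14), the last term is $O_I(\varepsilon)$ for large $N$, with a constant independent of $L$. So $w\ge0$ if $L$ is large, and $w=z^++O_I(\varepsilon)$. Moreover $h(\zeta(s))=-s\,d(t^+)$.

After reparametrization, $\zeta$ is a relaxed trajectory of duration $\tau^+=\int|w|$. It goes from $\Sigma$ to $x(t^+)$ and satisfies the state constraints. Taylor expansion gives

$$\zeta(0)-\xi(t^+)=y(t^+)-f_{\int w-z^+}(\xi(t^+))+o(\varepsilon)=O_I(\varepsilon).$$

The product of this vector with $q(t^+)$ is $q\cdot y(t^+)-H(\tau^+-|z^+|)+o(\varepsilon)$.

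The same construction with time reversed joins $x(t^-)$ to $\Sigma$ in a time $\tau^-=|z^-|+O_I(\varepsilon)$. The jump from the end of that arc to $\xi(t^-)$ is $O_I(\varepsilon)$. Its product with $q(t^-)$ is $-q\cdot y(t^-)-H(\tau^--|z^-|)+o(\varepsilon)$.

Reparametrize $\xi$ by $\int|\beta|$, so that it too is a relaxed trajectory. The three arcs have total duration $|I_N|+\tau_0$, where

$$\tau_0=(\tau^+-|z^+|)+(\tau^--|z^-|)-\int_{I_N}\chi=O_I(\varepsilon).$$

Shorten the middle arc by $\tau_0$, or prolong it along $f_{\beta^*}$ if $\tau_0<0$. This changes the product of the second jump with $q$ by $H\tau_0+o(\varepsilon)$.

Replace $x$ on $I_N$ by the three arcs. Both jumps join points of $\Sigma$ at distance $O_I(\varepsilon)$, so they are tangent up to $o(\varepsilon)$. The time shifts tend to zero uniformly, and so do the changes in the primitive of the control. We have thus constructed approximate processes at scale $\varepsilon$, with all $s_j=0$. Their charge, multiplied by $\varepsilon$, equals the left side of (4.15) up to $o(\varepsilon)$.

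**The scale is $1/N$.** By (4.10) and (4.11), $G_N\ge\frac\gamma2Y_N-o(\varepsilon)$. For small $\eta$, Proposition 1.1 and the definition of $V$ give

$$g(\hat x_N)-V\ge\tfrac\gamma4Y_N-o(Y_N+1/N).$$

Hence $Y_N=O(1/N)$. The same arcs are therefore approximate processes at scale $1/N$, with

$$\mathcal C_N\le-NG_N+O(\eta NY_N)+o(1)\le-\tfrac\gamma4NY_N+o(1).\tag{4.16}$$

This proves (4.4) for those $N$ with $\gamma NY_N\ge8\sqrt{\Lambda c(t_0)}\,|I|$. For the remaining $N$ we have $NY_N=O(|I|)$.

**Comparison with loops.** For these $N$ pass to fast time, with $D=Nd$ and $T=N|I|$. Then

$$\int|D|\,d\tau=O(T),\qquad \int\chi\,d\tau=O(\eta),$$

where the integrals are over the rescaled $I_N$.

Fix a small $\delta'>0$ and then a large $W$. Averaging over translations gives a grid of mesh $W$ with only $O(\delta'T/W)$ nodes at which $|D|>1/\delta'$. Delete these nodes. Call an interval of length $W$ between two remaining nodes a *window*. The windows cover all but $O(\delta'T)+2W$ of the time.

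On each of the other intervals of the partition apply (4.11), rescaled. By (4.10) and $\sup|D|=o(N)$, these intervals contribute at least $-K(\delta')T/W-o(N)$ to $\int D\cdot\Gamma\alpha^M$. Here and below, $K(\delta')$ is independent of $W$, $\eta$, $I$ and $N$.

On a window, solve $\dot D^\sharp=-b\alpha^M$, starting from $D$ with $2\delta'$ added to each component. The difference $D^\sharp-D$ varies by $O(\eta(W+1))$, which is at most $\delta'$ for small $\eta$. So all components of $D^\sharp$ are at least $\delta'$. Delete the times with $\chi=1$ and close the path by the joining property. Lemma 4.2(c) gives, on this window,

$$\Theta\cdot\int\alpha^M\le\int D\cdot\Gamma\alpha^M+\Lambda\cdot(\text{number of switchings})+O(\delta'W)+K(\delta').$$

Sum over the windows and use (4.5). The result is

$$NG_N+\frac{\Lambda\,n_N(I)}N\ge\Big(2\sqrt{\Lambda c(t_0)}-O(\delta'+\eta)-\frac{K(\delta')}W\Big)|I|-o(1).$$

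Choose $\delta'$, then $W$, then $\eta$. With (4.16) this proves (4.4), and completes the proof of Proposition 4.3. $\square$

### Step 6. Conclusion

Let $\Lambda(\cdot)$ be continuous and positive, and let $\varsigma_N$ give mass $1/N$ to each switching time of $\alpha_N$. Apply Proposition 4.3, with the constant $\Lambda(t_0)$, at Lebesgue points $t_0$ of $\sqrt{\Lambda c}$.

By Vitali's covering theorem we can choose finitely many disjoint short intervals for which the sum of the terms $\sqrt{\Lambda(t_0)c(t_0)}\,|I|$ is at least $\int\sqrt{\Lambda c}-\delta$. We may also require that $\Lambda$ varies by at most $\delta$ on each of them. Make all the modifications together. Proposition 1.1 gives

$$V\le g(\hat x_N)+(\mathcal C_N+o(1))/N.$$

Add the estimates (4.4) and let $\delta\to0$. We obtain

$$\liminf_{N\to\infty}\Big(N(g(\hat x_N)-V)+\int\Lambda\,d\varsigma_N\Big)\ge2\int_0^1\sqrt{\Lambda c}\,dt.\tag{4.17}$$

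The mass of $\varsigma_N$ is at most $1$. If $\kappa=\kappa(\bar x,\bar\alpha)>0$, the choice $\Lambda\equiv\kappa$ yields

$$\liminf_{N\to\infty}N(g(\hat x_N)-V)\ge\kappa(\bar x,\bar\alpha).\tag{4.18}$$

If $\kappa=0$, this inequality is trivial.

Now take any sequence admissible for $(P_N)$ with cost $V_N+o(1/N)$. By (2.3) its cost is $V+O(1/N)$. Every subsequence therefore has a further subsequence converging to a minimizer of $(R)$. Inequalities (2.3) and (4.18) prove (i) and (ii).

For (iii), let $\varsigma$ be a weak* limit point of $\varsigma_N$. By (4.17),

$$\kappa^*+\int\Lambda\,d\varsigma-2\int_0^1\sqrt{\Lambda c}\,dt\ge0$$

for all positive continuous $\Lambda$. Since $\varsigma$ has mass at most $1$, equality holds at $\Lambda\equiv\kappa^*$. The first variation at this point must vanish, which gives $d\varsigma=\sqrt{c/\kappa^*}\,dt$. $\square$

## REFERENCES

[1] G. Alberti and S. Müller, A new approach to variational problems with multiple scales. *Comm. Pure Appl. Math.* **54** (2001) 761–825.

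[2] M.S. Aronna, J.F. Bonnans and B.S. Goh, Second order analysis of control-affine problems with scalar state constraint. *Math. Program.* **160** (2016) 115–147.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, New York (2000).

[4] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, Regularization of chattering phenomena via bounded variation controls. *IEEE Trans. Automat. Control* **63** (2018) 2046–2060.

[5] M.d.R. de Pinho, M.M. Ferreira and F. Fontes, Unmaximized inclusion necessary conditions for nonconvex constrained optimal control problems. *ESAIM: COCV* **11** (2005) 614–632.

[6] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (1966) 716–731.

[7] F.M. Hante and S. Sager, Relaxation methods for mixed-integer optimal control of partial differential equations. *Comput. Optim. Appl.* **55** (2013) 197–225.

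[8] C. Kirches, F. Lenders and P. Manns, Approximation properties and tight bounds for constrained mixed-integer optimal control. *SIAM J. Control Optim.* **58** (2020) 1371–1402.

[9] J. Kurzweil and J. Jarník, Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* **38** (1987) 241–256.

[10] G.F. Newell, Dispatching policies for a transportation route. *Transportation Sci.* **5** (1971) 91–105.

[11] M. Palladino and R.B. Vinter, Minimizers that are not also relaxed minimizers. *SIAM J. Control Optim.* **52** (2014) 2164–2179.

[12] I. Rychlik, A new definition of the rainflow cycle counting method. *Int. J. Fatigue* **9** (1987) 119–121.

[13] S. Sager, H.G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control. *Math. Program.* **133** (2012) 1–23.

[14] R. Vasudevan, H. Gonzalez, R. Bajcsy and S.S. Sastry, Consistent approximations for the optimal control of constrained switched systems. arXiv:1208.0062 (2012).

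[15] R.B. Vinter, *Optimal Control*. Birkhäuser, Boston (2000).

[16] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, New York (1972).
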